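\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[text={5.9in,8.6in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fp}{\mathfrak p}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\IB}{\mathbb B}
\newcommand{\IC}{\mathbb C}
\newcommand{\IH}{\mathbb H}
\newcommand{\IR}{\mathbb R}
\newcommand{\ep}{\epsilon}

\begin{document}

\title[No closed formula for sub-Riemannian distances]{No closed formula for analytic sub-Riemannian distances of step two or three, of rank two, or of maximal growth}
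\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 53C17, 12H05; Secondary 53C22, 49K15, 34M15.}
\keywords{Sub-Riemannian distance, extremal curves, two-point problem, Liouvillian functions, Carnot groups, Stiefel manifolds.}

\begin{abstract}
This paper shows that the geodesic joining two points cannot be found in closed form on a large class of real analytic sub-Riemannian manifolds. Suppose that the distribution is bracket generating and not the whole tangent bundle, and that at a regular point it has step two or three, or rank two, or maximal growth. Then, for every analytic metric, the length of a normal geodesic issuing from that point is not a Liouvillian function of its endpoint on any open set. On a complete manifold the same holds for the distance. No symmetry or integrability is assumed, and the formulas ruled out may contain arbitrary meromorphic functions on the manifold. The result covers the two-step left-invariant systems on Lie groups whose geodesics are products of two exponentials, and the horizontal structures on real, complex and quaternionic Stiefel manifolds.
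\end{abstract}

\maketitle

\section{Introduction}

This paper is about the problem of writing down the sub-Riemannian geodesic that joins two given points. It starts from the work of Jurdjevic, Markina and Silva Leite~\cite{JMS}. They found a large class of two-step left-invariant structures on Lie groups whose geodesics are
\begin{equation}\label{eq:JMS}
g(t)=g_0\,e^{t(P+Q)}e^{-tQ},\qquad P\in\fp,\quad Q\in\fp^\perp,
\end{equation}
and they showed that some of these curves project on the quasi-geodesics of Stiefel manifolds. Quasi-geodesics are useful in interpolation because they can be computed from their endpoints by a formula~\cite{KL}. Equation~\eqref{eq:JMS} solves only the initial value problem. One would like to know which of these systems, and more generally which sub-Riemannian manifolds, also have a formula for the boundary value problem.

We show that none of the systems~\eqref{eq:JMS} with $\fp\neq\fg$ has one, and that the reason lies in the distribution alone. Let $\cH\neq TM$ be an analytic bracket generating distribution, and let $\fg=\fg_1\oplus\dots\oplus\fg_r$ be its graded nilpotent Lie algebra at a regular point $m_0$. Assume one of the following:
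\begin{itemize}
\item[(a)] $r\le3$;
\item[(b)] the Engel algebra is a graded quotient of $\fg$;
\item[(c)] $[v,[v,\fg_1]]\neq[v,\fg_2]$ for some $v\in\fg_1$.
\end{itemize}
Then, whatever the analytic metric on $\cH$, the length of a normal geodesic from $m_0$ is not a Liouvillian function of its endpoint on any open set, see Theorem~\ref{th:main}. That is, it cannot be obtained from meromorphic functions on $M$ by finitely many algebraic operations, exponentials and integrations. This excludes, for instance, all formulas built from matrix exponentials, matrix logarithms and spectral decompositions. One of (a)--(c) holds whenever $\cH$ has rank two, or has maximal growth at $m_0$ (the generic case), or $\dim M\le5$. We do not settle the case in which all three conditions fail.

Distances on the Heisenberg group~\cite{Ga}, on three-dimensional simple groups~\cite{BR} and on many two-step Carnot groups~\cite{LZ} are known implicitly, through transcendental equations. A theorem of Rosenlicht~\cite{Ro} shows that certain equations of this kind, among them that of the Heisenberg group, have no Liouvillian solution. The result closest to ours is due to Wang and Lim~\cite{WL}. They used Rosenlicht's method to prove that the distance of the canonical Riemannian metric on $\St^n_k(\IR^n)$, $2\le k\le n-2$, is not Liouvillian. Such arguments begin with explicit geodesics. Here the geodesic flow need not even be integrable.

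The first part of the paper shows that closed formulas survive limits. This reduces the question to Carnot groups, and it allows further blow-ups along families of geodesics, even abnormal ones. The second part gives two obstructions on Carnot groups. In Section~\ref{sec:flow}, a formula for the boundary value problem forces certain linear equations attached to the initial value problem to be triangular. Under (b) this fails for Legendre's equation, and under (c) it fails for the Jacobi equation of an abnormal line. In Section~\ref{sec:Kepler}, the remaining groups of step two and three are blown up until an equation of Kepler's type appears. We end by returning to Lie groups and to Stiefel and Grassmann manifolds.

Several of the tools have precedents. Lemma~\ref{lem:sub} is related to Srinivasan's work on subfields of Liouvillian extensions~\cite{Sr}. Passing to leading terms in order to disprove a formula is in the spirit of~\cite{DMM}. Triangular systems of one-forms and variational equations are familiar from the Galois theory of integrability~\cite{Ca,MR}, and Proposition~\ref{prop:Engel} uses Manin's map~\cite{Ma}.

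\section{Geodesics and Liouvillian functions}

\subsection{Notations and background material}

We refer to~\cite{ABB} for sub-Riemannian geometry and to~\cite{PS} for differential Galois theory.

Throughout, $M$ is a connected real analytic manifold of dimension $n$. It carries an analytic bracket generating distribution $\cH$ of constant rank $k<n$, and an analytic metric on $\cH$. Put $\cH^1=\cH$ and $\cH^{j+1}=\cH^j+[\cH,\cH^j]$. A point $m_0$ is \emph{regular} if all $\cH^j$ have constant rank near it. Regular points form an open dense set. At such a point the spaces $\fg_j=\cH^j_{m_0}/\cH^{j-1}_{m_0}$ form a graded Lie algebra $\fg=\fg_1\oplus\dots\oplus\fg_r$ generated by $\fg_1$, and $r\ge2$ is the \emph{step}. The Engel algebra is the one with layers of dimensions $2,1,1$.

The exponential map $\Exp$ at $m_0$ is analytic on a star-shaped open subset of $T^*_{m_0}M$. Where it is a local diffeomorphism, the length of the normal geodesic is an analytic function $\ell$ of the endpoint. We call $\ell$ a \emph{branch of the length}. By the first variation formula, the final covector of the geodesic is
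\begin{equation}\label{eq:Gauss}
\lambda=d(\ell^2/2).
\end{equation}
If $M$ is complete, then $d(m_0,\cdot)$ coincides with a branch of the length near each point of an open dense set (Agrachev~\cite{Ag}, see also~\cite[Chapter 11]{ABB}).

A function is \emph{meromorphic} if it is locally a quotient of complex-valued analytic functions. We write $\cM(M)$ for the field of such functions on $M$. By Grauert's embedding theorem~\cite{Gr}, local coordinates at $m_0$ can be chosen among the global analytic functions. Their partial derivatives make $\cM(M)$ a differential field. All our differential fields contain $\IC$ and have finitely many commuting derivations $\partial_i$. We write $F^a$ for an algebraic closure of $F$, and $F\langle f\rangle$ for the differential field generated by $f$ over $F$.

\begin{definition}\label{def:tower}
A tower over $F$ is a chain of differential fields $F^a=L_0\subset\dots\subset L_m$ with $L_j=L_{j-1}(h_j)^a$, where $h_j$ is transcendental over $L_{j-1}$ and
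\begin{equation}\label{eq:step}
\partial_ih_j=a_{ij}h_j+b_{ij},\qquad a_{ij},b_{ij}\in L_{j-1}.
\end{equation}
We also call $L_m$ a tower. A function, or a finite family of functions, $f$ is Liouvillian over $F$ if $F\langle f\rangle$ embeds over $F$ in a tower.
\end{definition}

Integrals and exponentials satisfy equations~\eqref{eq:step}. So every function obtained from $F$ by algebraic operations, exponentials and integrations is Liouvillian. The definition is unaffected by an invertible $F$-linear change of the derivations. We can now state the main result.

\begin{theorem}\label{th:main}
Let $M$ be a connected analytic sub-Riemannian manifold with $\cH\neq TM$, and let $m_0$ be a regular point at which $\fg$ satisfies one of the conditions {\rm (a), (b), (c)} of the Introduction. Then no branch of the length is Liouvillian over $\cM(M)$. If $M$ is complete, then $d(m_0,\cdot)$ is not Liouvillian over $\cM(M)$ on any non-empty open set.
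\end{theorem}

\subsection{Limits of Liouvillian functions}

\begin{lemma}\label{lem:res}
Let $L_0\subset\dots\subset L_m$ be a tower. Let $v$ be a valuation on $L_m$, trivial on $\IC$, such that $v(\partial_if)\ge v(f)$ for all $f$ and $i$. Then the residue fields $\bar L_j$, with repetitions omitted, form a tower over $\bar L_0$.
\end{lemma}

\begin{proof}
The $\bar L_j$ are algebraically closed differential fields, and each has transcendence degree at most one over the preceding one. Suppose that $\bar L_j\ne\bar L_{j-1}$. Then some element
$$f=c\prod_l(h_j-\alpha_l)^{n_l},\qquad c,\alpha_l\in L_{j-1},\quad n_l\in\mathbb Z,$$
has $v(f)=0$ and a residue outside $\bar L_{j-1}$.

Each $v(h_j-\alpha_l)$ lies in the divisible group $v(L_{j-1}^*)$. Otherwise the terms of any polynomial in $h_j-\alpha_l$ would have distinct values, and $L_{j-1}(h_j)$ would have residue field $\bar L_{j-1}$. So each factor of $f$ can be scaled to have value zero. One of the scaled factors $h=(h_j-\alpha_l)/c_l$ then has a residue $\bar h$ that is transcendental over $\bar L_{j-1}$.

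We have $\partial_ih=a_ih+b_i$ with $a_i,b_i\in L_{j-1}$. Since $\bar h$ is transcendental,
$\min(v(a_i),v(b_i))=v(\partial_ih)\ge0$. Hence $\partial_i\bar h=\bar a_i\bar h+\bar b_i$, and $\bar L_j=\bar L_{j-1}(\bar h)^a$.
\end{proof}

\begin{lemma}\label{lem:sub}
If $f$ is Liouvillian over $F$, then $F\langle f\rangle^a$ is itself a tower over $F$.
\end{lemma}

\begin{proof}
Take a tower $L=L_m$ containing $F\langle f\rangle$ with $m$ minimal. Let $K_j$ be the algebraic closure of $L_j\langle f\rangle$ in $L$. Suppose that $K_0\ne L$, and take the smallest $j$ with $K_j=L$. Then $L=K_{j-1}(h_j)^a$ embeds in the field of Puiseux series in $z=1/h_j$ over $K_{j-1}$. Since $\partial_iz=-a_{ij}z-b_{ij}z^2$, the order in $z$ is a valuation as in Lemma~\ref{lem:res}. Its residue field $K_{j-1}$ is therefore a shorter tower containing $F\langle f\rangle$, a contradiction.
\end{proof}

Thus, for an analytic function $f$, the $h_j$ may be taken to be analytic functions on a smaller open set. Variation of constants solves~\eqref{eq:step} by an exponential and by integrals. So Definition~\ref{def:tower} agrees with the classical one, and no new constants are needed.

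\begin{proposition}\label{prop:limit}
Let $f(\ep,Y)$ be analytic near $(0,Y^0)$. Let $F$ be a field of meromorphic germs at this point, closed under the derivations $\partial/\partial Y_i$, such that $\IC(Y)\subset F\subset\IC(Y)((\ep))$. If $f$ is Liouvillian over $F$ for these derivations, then $f(0,\cdot)$ is Liouvillian over $\IC(Y)$.
\end{proposition}

\begin{proof}
Let $\cM_0$ be the field of meromorphic germs at $Y^0$. Expansion in $\ep$ embeds the tower $F\langle f\rangle^a$ in the Puiseux series over $\cM_0^a$, where the derivations act on the coefficients. Apply Lemma~\ref{lem:res} to the order in $\ep$. The residue field of $F^a$ is $\IC(Y)^a$, and the residue of $f$ is $f(0,\cdot)$.
\end{proof}

In particular, an analytic function that is Liouvillian over a field of rational functions remains so when some of its variables are frozen.

\subsection{Equations of Kepler's type}

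We use Rosenlicht's theorem~\cite{Ro} in the following form. Let $F$ be an ordinary differential field, and let $z,u$ lie in a Liouvillian extension of $F$ with the same constants. If $u'/u=z'$, and $F(z,u)$ is algebraic over both $F(z)$ and $F(u)$, then $z$ and $u$ are algebraic over $F$.

\begin{lemma}\label{lem:Kepler}
Let $R$ be a rational function of two variables that depends on both. Then no local analytic solution $\theta(w)$ of $R(\theta,e^{i\theta})=w$ is Liouvillian over $\IC(w)$.
\end{lemma}

\begin{proof}
The functions $\theta$ and $u=e^{i\theta}$ are algebraically independent over $\IC$. By the hypothesis on $R$, the function $u$ is algebraic over $\IC(w,\theta)$, and $\theta$ is algebraic over $\IC(w,u)$. If $\theta$ were Liouvillian, Rosenlicht's theorem would make both algebraic over $\IC(w)$, which is impossible.
\end{proof}

\section{Lagrange multipliers and blow-ups}

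\subsection{The associated optimal control problem}

Let $\Phi$ be an analytic map from a neighbourhood of $0$ in $L^2([0,1],\IR^k)$ to $\IR^n$, with $\Phi(0)=0$. By the implicit function theorem, for small $\lambda\in\IR^n$ the functional
$$\tfrac12\|u\|^2-\lambda\cdot\Phi(u)$$
has a unique small critical point $u_\lambda$, and it is analytic in $\lambda$.

\begin{definition}
The map $\Phi$ is solvable over a field $F$ of functions of $y$ if $\lambda\mapsto y=\Phi(u_\lambda)$ has a regular point, and its local inverse $\lambda(y)$ is Liouvillian over $F$. When $F=\IC(y)$ we just say solvable.
\end{definition}

The choice of the regular point does not matter, since $F\langle\lambda\rangle$ is a field of meromorphic functions on a ball in the $\lambda$-space. Solvability is preserved by polynomial automorphisms of $\IR^n$, under which $\lambda$ transforms as a covector.

The basic example is the endpoint map of the system $\dot q=\sum u_iX_i(q)$, $q(0)=m_0$, where $X_1,\dots,X_k$ is an orthonormal frame of $\cH$. Then $u_\lambda$ is the control of the short normal geodesic with final covector $\lambda$~\cite[Chapter 8]{ABB}. Regular points will be supplied by the next lemma.

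\begin{lemma}\label{lem:reg}
Let $\Psi$ be the endpoint map of an analytic system
$$\dot q=X_0(t,q)+\sum w_iX_i(t,q),\qquad q(0)=0,$$
such that $\partial_t+X_0,X_1,\dots,X_k$ are bracket generating in the $(t,q)$-space. Let $\alpha$ be an analytic one-form on that space. Let $w_p$, for $p$ in an open set, be an analytic family of critical points of
$\frac12\|w\|^2-\int_q\alpha-p\cdot\Psi(w)$
with coercive Hessians. Then $p\mapsto\Psi(w_p)$ has a regular point.
\end{lemma}

\begin{proof}
If $A$ is the Hessian, the differential of this map is $D\Psi\,A^{-1}D\Psi^*$. It has the same image as $D\Psi(w_p)$. The same holds for the corresponding maps $\Psi_t$ and $p\mapsto E_t(p)$ on the interval $[0,t]$, for $t$ near $1$. The critical points are normal extremals of the Maximum Principle. So they can be shortened and prolonged, with a continuous change of $p$.

Choose $(t,p)$, with $t<1$ close to $1$, near which $(t,p)\mapsto(t,E_t(p))$ has constant rank. Locally its image is a submanifold $N$. Variations concentrated near the final time show that the vectors $X_1,\dots,X_k$ lie in the image of $D\Psi_t$, so they are tangent to $N$. The velocity $\partial_t+X_0+\sum w_iX_i$ of the extremal is tangent to $N$ as well. Hence $N$ is open and $D\Psi_t$ is onto. Then $D\Psi$ is onto along the prolonged extremal.
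\end{proof}

Often $\Psi$ will consist of the endpoint $X(1)$ of the path $X(t)=\int_0^tw$ and of the integrals of analytic one-forms $\beta_l$ along $(t,X(t))$. The iterated brackets of the system are then given by the coefficients of the forms $d\beta_l$ and their derivatives. So the bracket condition says:
\begin{equation}\label{eq:closed}
\text{no non-trivial constant linear combination of the $\beta_l$ is closed.}
\end{equation}

\subsection{Blow-up along a family of extremals}

Split $\Phi$ into groups of components $(\Phi_0,\Phi_1,\dots,\Phi_m)$, where $\Phi_0$ may be absent. Let $\lambda(a)=(a,\kappa(a))$ be an analytic family of multipliers. Here $a$ is the multiplier of $\Phi_0$, and $\kappa(0)=0$. Write $u^a=u_{\lambda(a)}$, and assume that
\begin{equation}\label{eq:order}
\Phi_j(u^a+\ep w)=\ep^j\Psi_j(a,w)+O(\ep^{j+1}),\qquad j\ge1.
\end{equation}
For small $a$ and $p=(p_1,\dots,p_m)$, let $w_{a,p}$ be the small critical point of
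\begin{equation}\label{eq:limfun}
\tfrac12\|w\|^2-\tfrac12\lambda(a)\cdot D^2\Phi(u^a)(w,w)-p\cdot\Psi(a,w).
\end{equation}
We call
$$(a,p)\longmapsto Y=\big(\Phi_0(u^a),\ \Psi(a,w_{a,p})\big)$$
the \emph{limit map}. Its Jacobian matrix is block triangular.

\begin{proposition}\label{prop:blow}
Let $\Phi$ be solvable over $F$. Here either $F=\IC(y)$, or $\Phi_0$ is absent and $F\supset\IC(y)$ consists of meromorphic functions on a neighbourhood of $0$. Assume that the limit map has a regular point. Then, near that point, $a$ is a Liouvillian function over $\IC(Y)$. If $\kappa=0$, so is $(a,p)$.
\end{proposition}

\begin{proof}
Put $I_a(u)=\frac12\|u\|^2-\lambda(a)\cdot\Phi(u)$, and consider
$$\ep^{-2}\big(I_a(u^a+\ep w)-I_a(u^a)\big)-\sum_{j\ge1}\ep^{-j}p_j\cdot\Phi_j(u^a+\ep w).$$
This functional is analytic in $(\ep,a,p,w)$. It equals~\eqref{eq:limfun} at $\ep=0$, and it equals $\frac12\|w\|^2$ at $(a,p)=0$. So it has a critical point $w$ that is analytic on a ball around $(\ep,a,p)=0$. On this ball put
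$$Y_j=\ep^{-j}\Phi_j(u^a+\ep w),\qquad y_j=\ep^jY_j\qquad(j\ge0),$$
$$\lambda=\lambda(a)+(0,\ep p_1,p_2,\dots,\ep^{2-m}p_m).$$
All these functions are meromorphic. The map $Y$ is analytic and equals the limit map at $\ep=0$.

On the non-empty open subset where $\ep\ne0$ and $\lambda$ is small, $u^a+\ep w=u_\lambda$, and so $y=\Phi(u_\lambda)$. Hence $\lambda$ is Liouvillian over $F(\ep)$, with $\ep$ as a new constant and with the derivations $\partial/\partial Y_j=\ep^j\partial/\partial y_j$. This is a statement about a field of meromorphic functions on the ball. It therefore holds near the regular point of the limit map, where $(\ep,Y)$ are coordinates.

In both cases $F(\ep)\subset\IC(Y)((\ep))$. Apply Proposition~\ref{prop:limit} to $a=\lambda_0$ and, if $\kappa=0$, to $p_j=\ep^{j-2}\lambda_j$.
\end{proof}

\subsection{Passage to the Carnot group}

Let $G$ be the simply connected group of $\fg$, with the left-invariant structure given by the metric on $\fg_1=\cH_{m_0}$. We say that $G$ \emph{has a closed formula} if its endpoint map, in exponential coordinates, is solvable.

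\begin{proposition}\label{prop:Carnot}
If a branch of the length at a regular point $m_0$ is Liouvillian over $\cM(M)$, then $G$ has a closed formula.
\end{proposition}

\begin{proof}
By~\eqref{eq:Gauss}, the final covector $\lambda$ is Liouvillian. The field $\cM(M)\langle\lambda\rangle$ consists of meromorphic functions on the connected domain of $\Exp$, so we may restrict it to a neighbourhood of $0$. Hence the endpoint map $\Phi$ is solvable over $\cM(M)$.

A polynomial change makes our coordinates privileged at $m_0$~\cite{Be}. Group them by their weights. Then $\Phi_j(\ep w)=\ep^j\Psi_j(w)+O(\ep^{j+1})$, where $\Psi$ is the endpoint map of the nilpotent approximation. At a regular point this is the endpoint map of $G$, up to a polynomial automorphism~\cite{Be}. Apply Lemma~\ref{lem:reg}, and then Proposition~\ref{prop:blow} with $\Phi_0$ absent.
\end{proof}

We record the geodesic equation on $G$. Let $\xi\in\fg^*$ be the initial covector, and let $x(t)$ be the projection of the geodesic $g(t)$ to $\fg_1$. The momenta of the right-invariant vector fields are conserved. Thus $\xi$ is a polynomial in $(y,\lambda)$, and $\langle\dot x,c\rangle=\xi(\Ad_gc)$ for $c\in\fg_1$. If $\xi=(\dot x(0),\nu,\mu)$ lies in $\fg_1^*\oplus\fg_2^*\oplus\fg_3^*$, differentiation gives
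\begin{equation}\label{eq:geod}
\langle\ddot x,c\rangle=\nu([\dot x,c])+\mu([x,[\dot x,c]]),\qquad c\in\fg_1,\quad x(0)=0.
\end{equation}

\section{Obstructions from the initial value problem}\label{sec:flow}

In this section we assume that $G$ has a closed formula. Let $\IB$ be a small complex ball of initial covectors around $0$, on which $y$ and $\lambda$ are holomorphic. The field $K=\IC(y)\langle\lambda\rangle\subset\cM(\IB)$ contains $\xi$, $x(1)$ and $\dot x(1)$. It also contains the Jacobian matrix $\partial\xi/\partial y$, so it is closed under the derivations $\partial/\partial\xi_i$.

\subsection{Linearized relations}

Let $\Xi$ be an affine subspace meeting $\IB$, and let $\partial$ be a constant vector field parallel to $\Xi$. Write $\cM_\Xi=\cM(\Xi\cap\IB)$. Let $\Omega_\Xi$ be the space of K\"ahler differentials of $\cM_\Xi$ over the field $\IC(\Xi)$ of rational functions. The ring of operators $\cM_\Xi[\partial]$ acts on $\Omega_\Xi$ by
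$$\partial(h\,df)=(\partial h)\,df+h\,d(\partial f).$$
We say that a non-zero operator \emph{splits} if it is a product of operators of order at most one over $\cM_\Xi^a$. The point of the next proposition is that $\Exp$ may be singular everywhere on $\Xi$.

\begin{proposition}\label{prop:split}
Let $f$ be the restriction to $\Xi$ of a holomorphic element of $K$. Then $P(df)=0$ for some operator $P\in\cM_\Xi[\partial]$ that splits.
\end{proposition}

\begin{proof}
First let $\Xi$ be the whole space. By Lemma~\ref{lem:sub}, $L=K^a$ is a tower over $\IC(y)$, with generators $h_j$. Let $N\subset\Omega_{L/\IC}$ be the annihilator of the derivations $\partial/\partial y_i$. It has the basis
$$\omega_j=dh_j-\sum_i\frac{\partial h_j}{\partial y_i}\,dy_i.$$
The span $N_j$ of $\omega_1,\dots,\omega_j$ equals $N\cap L\,dL_j$. So it is stable under the Lie derivatives along the $\partial/\partial y_i$. On $N$, the Lie derivative along an $L$-linear combination of these derivations is the same combination of Lie derivatives. Hence $N_j$ is stable under $\partial$.

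The $\partial/\partial\xi_i$ and the $\partial/\partial y_i$ span the same space over $L$. So the projection $N\to\Omega_{L/\IC(\xi)}$ is an isomorphism of $L[\partial]$-modules. It follows that $\Omega_{L/\IC(\xi)}$ has a full flag of submodules, and so has its submodule generated by $df$. Therefore the monic operator of least order that annihilates $df$ splits. Its coefficients lie in $K$, because $\Omega_{L/\IC(\xi)}=L\otimes_K\Omega_{K/\IC(\xi)}$.

It remains to pass from $\Xi$ to a hyperplane $\Xi'=\{\ep=0\}$ in $\Xi$, with $\partial\ep=0$. Embed $\cM_\Xi^a$ in the Puiseux series in $\ep$ over $\cM_{\Xi'}^a$. Call an operator \emph{primitive} if the least order in $\ep$ of its coefficients is zero. Scale $P=\sum p_l\partial^l$ to be primitive, and let $\bar P\neq0$ be its value at $\ep=0$. Normalizing the factors from right to left, we write $P=c\,P_1\cdots P_m$ with a scalar $c$ and primitive first order operators $P_j$. The product of the $\bar P_j$ is not zero. Hence $c$ has order zero, and $\bar P$ splits.

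Let $D$ be any derivation of $\cM_{\Xi'}$ over $\IC(\Xi')$. Applied to the coefficients of Laurent series in $\ep$, it annihilates $\IC(\Xi)$. Therefore $\sum p_lD(\partial^lf)=0$. The constant term of this identity is $\sum\bar p_lD(\partial^l\bar f)=0$, where $\bar f=f|_{\Xi'}$. Since $D$ is arbitrary, $\bar P(d\bar f)=0$.
\end{proof}

\subsection{Engel quotients}

\begin{proposition}\label{prop:Engel}
If $G$ has a closed formula, then {\rm(b)} fails.
\end{proposition}

\begin{proof}
Suppose that (b) holds. Then there are $\mu\in\fg_3^*$ and orthonormal coordinates on $\fg_1$ with $\mu([x,[c,c']])=x_1(c_1c_2'-c_2c_1')$. Let $\Xi$ be the line
$$\xi(s)=\big(m^{-1}\rho\,(e_1+se_2),\ 0,\ m\mu\big),\qquad\partial=d/ds.$$
We take $m>0$ small, and then $\rho>0$ so small that the disc $\Xi\cap\IB$ contains $|s|<2$. By~\eqref{eq:geod}, the function $z=mx_1$ satisfies $z(0)=0$, $\dot z(0)=\rho$ and
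$$\ddot z=-(\rho s+z^2/2)z,\qquad \dot z^2=Q(z,s):=\rho^2-\rho sz^2-z^4/4.$$
Let $f(s)=z(1)$. This function is analytic on the whole real line and is not identically zero. By Sturm comparison, the number of zeros of $z$ in $(0,1]$ tends to infinity as $s\to+\infty$. These zeros are simple and can enter only at $t=1$, so $f$ has infinitely many zeros. Thus $f$ is transcendental over $\IC(s)$, that is, $df\ne0$ in $\Omega_\Xi$.

The substitution $z^2=2i\rho\zeta$ turns $Q^{-1/2}dz$ into a constant multiple of $\zeta^{-1/2}\Gamma\,d\zeta$. Here $\Gamma=(1-2is\zeta+\zeta^2)^{-1/2}$ is the generating function of the Legendre polynomials, and $\partial(1+s^2)\partial\,\Gamma=\zeta\,\partial_\zeta^2(\zeta\Gamma)$. Two integrations by parts show that
$$\cL=\partial(1+s^2)\partial+\tfrac14$$
sends $Q^{-1/2}$ to the $z$-derivative of an algebraic function. So there is an algebraic function $A$ such that
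$$\cL\int_0^{h(s)}Q^{-1/2}\,dz=A(s,h,h',h'')$$
for all analytic $h$ close to $f$, near $s=0$. Linearization in $h$ gives the identity of operators
$$\cL\circ Q(f,s)^{-1/2}=A_h+A_{h'}\partial+A_{h''}\partial^2.$$
Note that $Q(f,s)^{1/2}=\dot z(1)$ lies in $\cM_\Xi$. For $h=f$ the integral is $1$, so $A(s,f,f',f'')=\frac14$. Applying $d$, we find that $\cL\circ Q(f,s)^{-1/2}$ annihilates $df$.

By Proposition~\ref{prop:split}, a split operator also annihilates $df\ne0$. The two operators have a common right factor of positive order, and this factor splits. Hence $\cL$ is reducible over a finite extension of $\cM_\Xi$.

But in the variable $(1-is)/2$, the equation $\cL h=0$ is the hypergeometric equation with parameters $(\frac12,\frac12;1)$. Its monodromies around $s=\pm i$ are, in a suitable basis,
$\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\-2&1\end{smallmatrix}\right)$.
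Both belong to the Galois group over $\cM_\Xi$, which therefore contains $\mathrm{SL}_2(\IC)$. So $\cL$ is irreducible over every finite extension, a contradiction.
\end{proof}

\subsection{Abnormal lines}

\begin{lemma}\label{lem:Weber}
Let $B\ne0$ be a real skew-symmetric matrix, and let $S$ be a real symmetric matrix. The Galois group $\Gamma$ over $\IC(\tau)$ of
\begin{equation}\label{eq:Weber}
J''=\tau BJ'+(\tfrac12B+S)J
\end{equation}
is connected and not solvable. It equals the Galois group over the field $\IC(\{1/\tau\})$ of meromorphic germs at infinity.
\end{lemma}

\begin{proof}
The solutions are entire, so the Picard--Vessiot field consists of meromorphic functions on $\IC$. Such a function is rational if it is algebraic, or if it is meromorphic at infinity. By the Galois correspondence, this gives the connectedness and the last assertion.

Let $i\omega\ne0$ be an eigenvalue of $B$, and let $\Pi$ be the orthogonal projection on its eigenspace. We look for a formal solution $J=e^{i\omega\tau^2/2}\sum_{l\ge0}J_l\tau^{\gamma-2l}$. With $J_{-1}=0$, the conditions are $J_0=\Pi J_0$ and
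\begin{multline*}
i\omega(B-i\omega)J_{l+1}=\big((\gamma-2l)(2i\omega-B)+i\omega-\tfrac12B-S\big)J_l\\+(\gamma-2l+2)(\gamma-2l+1)J_{l-1}.
\end{multline*}
Applying $1-\Pi$ determines $(1-\Pi)J_{l+1}$. Applying $\Pi$ gives a linear equation for $\Pi J_l$, with the matrix $i\omega(\gamma+\frac12-2l)-\Pi S\Pi$. Choose $i\omega(\gamma+\frac12)$ to be an eigenvalue of the Hermitian operator $\Pi S\Pi$ on the eigenspace, with eigenvector $J_0$. For $l\ge1$ the number $i\omega(\gamma+\frac12-2l)$ is not real, so the matrix is invertible. Thus a formal solution exists, and $\operatorname{Re}\gamma=-\frac12$.

Suppose that $\Gamma$ is solvable. By the Lie--Kolchin theorem, a rational gauge transformation makes the first order system of~\eqref{eq:Weber} triangular. Each diagonal equation $h'=ah$ then has a non-zero solution that is meromorphic on $\IC$. So $a$ has integer residues, and the coefficient of $1/\tau$ in its expansion at infinity is an integer. On the other hand, some non-zero coordinate of the formal solution satisfies one of the diagonal equations. For that equation the coefficient lies in $\gamma+\mathbb Z$. This is a contradiction.
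\end{proof}

\begin{proposition}\label{prop:line}
If $G$ has a closed formula, then {\rm(c)} fails.
\end{proposition}

\begin{proof}
Suppose that (c) holds. Choose $\mu\in\fg_3^*$ that vanishes on $[v,[v,\fg_1]]$ but not on $[v,\fg_2]$. Define $B\neq0$ by $\langle Bc,c'\rangle=\mu([v,[c,c']])$. By the Jacobi identity, $\mu([c,[v,c']])=\langle(\frac12B+S)c,c'\rangle$ with $S$ symmetric. Fix a small $\rho>0$, and let $\Xi$ be the plane
$$\xi(s,b)=(\rho v,\ b\,\mu\circ\ad_v,\ s\mu),\qquad\partial=\partial/\partial s.$$
For these covectors $x(t)=\rho tv$, and the linearization of~\eqref{eq:geod} is
$$\ddot J=(b+\rho st)B\dot J+\rho s(\tfrac12B+S)J.$$
Let $T(s,b)$ be its transfer matrix from $t=0$ to $t=1$. Moving $x(0)$ to $c$ in~\eqref{eq:geod} amounts to adding $s\mu\circ\ad_c$ to $\nu$. Hence all entries of $T$ are expressed by $\xi$-derivatives of $x(1)$ and $\dot x(1)$, and Proposition~\ref{prop:split} applies to them.

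Work near a point $(s_0,b_0)$ of $\Xi\cap\IB$ with $s_0b_0\ne0$ and $s_0$ small. Put $\sigma=\sqrt{\rho s}$. The substitution $\tau=\sigma t+b/\sigma$ gives~\eqref{eq:Weber}. If $\Theta$ is a fundamental matrix of~\eqref{eq:Weber}, then
$$T=\Delta\,\Theta(\tau_1)\Theta(\tau_0)^{-1}\Delta^{-1},\qquad\tau_0=\frac b\sigma,\quad\tau_1=\sigma+\frac b\sigma,\quad\Delta=\begin{pmatrix}I&0\\0&\sigma I\end{pmatrix}.$$
Since $\tau_0,\tau_1$ are independent variables, the fields $\IC(\tau_0,\Theta(\tau_0))$ and $\IC(\tau_1,\Theta(\tau_1))$ are linearly disjoint over $\IC$. So each $Z$ in the Lie algebra of $\Gamma$ defines a derivation $D$ of their compositum by
$$D\tau_0=D\tau_1=0,\qquad D\Theta(\tau_1)=0,\qquad D\Theta(\tau_0)=\Theta(\tau_0)Z.$$
It commutes with $\partial$ and annihilates $s$ and $b$. Extend it in any way to a derivation of the field of germs.

If $f$ is an entry of $T$, the relation $P(df)=0$ now gives $P(Df)=0$. Make $P$ primitive with respect to $b-b_0$, and set $b=b_0$. As in the proof of Proposition~\ref{prop:split}, the resulting operator splits. Hence, at $b=b_0$, the entries of $DT$ are Liouvillian over $\IC(\{s\})$. Now
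$$T^{-1}DT=-\Delta\,\Theta(\tau_0)Z\Theta(\tau_0)^{-1}\Delta^{-1},\qquad 1/\tau_0=\sigma/b_0.$$
So, for every $Z$, the entries of $\Theta Z\Theta^{-1}$ are Liouvillian over $\IC(\{1/\tau\})$.

These entries generate a Picard--Vessiot extension whose group is the adjoint group of $\Gamma$. A Picard--Vessiot extension contained in a Liouvillian one has a group with solvable identity component~\cite[Theorem 1.43]{PS}. Thus $\Gamma$ is solvable, contrary to Lemma~\ref{lem:Weber}.
\end{proof}

\section{Carnot groups of step two and three}\label{sec:Kepler}

Let $r\le3$. In the coordinates $g=\exp(z)\exp(x)$, with $x\in\fg_1$ and $z\in\fg_2\oplus\fg_3$, horizontal curves satisfy $\dot z=\frac12[x,\dot x]+\frac13[x,[x,\dot x]]$. So the endpoint map consists of $x(1)$ and of the integrals along $x$ of the forms
$$\alpha_\nu=\tfrac12\nu([x,dx]),\qquad\alpha_\mu=\tfrac13\mu([x,[x,dx]]),\qquad\nu\in\fg_2^*,\ \mu\in\fg_3^*.$$
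Their differentials are $d\alpha_\nu(c,c')=\nu([c,c'])$ and $d\alpha_\mu(c,c')=\mu([x,[c,c']])$. These forms are \emph{radial}, by which we mean that they vanish on the radial vector field. By Cartan's formula, a non-zero radial polynomial form is not closed.

\subsection{Step two}

\begin{proposition}\label{prop:two}
A Carnot group of step two has no closed formula.
\end{proposition}

\begin{proof}
Choose $\nu_0\ne0$ and orthonormal vectors $e_1,e_2$ that span an invariant plane $W$ of the skew-symmetric operator defined by $\nu_0$, with $\nu_0([e_1,e_2])=1$. Let $U=W^\perp$. Let $N_2$ be the annihilator of $[W,\fg_1]$ in $\fg_2^*$, and let $N_1$ be a complement to $N_2$ in the annihilator of $[e_1,e_2]$. Group the components as follows:
$$\Phi_0=\Big(x_W(1),\int\alpha_{\nu_0}\Big),\quad\Phi_1=\Big(x_U(1),\Big(\int\alpha_\nu\Big)_{\nu\in N_1}\Big),\quad\Phi_2=\Big(\int\alpha_\nu\Big)_{\nu\in N_2}.$$
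Take $\kappa=0$ and $a=(a_1,a_2,\theta)$. The extremal $x^a$ lies in $W$ and is a circular arc whose tangent turns by the angle $\theta$. Comparing the area of the circular segment with its chord, we see that $(Y^1,Y^2,Y^3)=\Phi_0(u^a)$ satisfies
\begin{equation}\label{eq:K2}
\frac{Y^3}{(Y^1)^2+(Y^2)^2}=\frac{\theta-\sin\theta}{4(1-\cos\theta)}.
\end{equation}
For fixed small $\theta$, the chord is an invertible linear function of $(a_1,a_2)$. So $a\mapsto\Phi_0(u^a)$ is regular at a generic point.

Substitute $x=x^a+\ep X$. Then~\eqref{eq:order} holds, and $\Psi$ consists of $X_U(1)$ and of the integrals of forms on $\IR\times U$ with differentials
$$dt\wedge\nu([\dot x^a(t),dX_U])\quad(\nu\in N_1),\qquad d\alpha_\nu|_U\quad(\nu\in N_2).$$
For generic $a$ the velocities $\dot x^a(t)$ span $W$, so~\eqref{eq:closed} holds. In~\eqref{eq:limfun} the component $X_W$ decouples, because $\nu_0([W,U])=0$. By Lemma~\ref{lem:reg}, the limit map has a regular point.

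If $G$ had a closed formula, then $\theta$ would be Liouvillian over $\IC(Y)$ by Proposition~\ref{prop:blow}. Freeze all variables except $Y^3$. Then~\eqref{eq:K2} contradicts Lemma~\ref{lem:Kepler}.
\end{proof}

\subsection{Step three}

In step three the circles no longer serve, because the third layer of the endpoint does not vanish on them. We use small oscillations about an abnormal line instead. By Proposition~\ref{prop:line}, we may assume that
\begin{equation}\label{eq:notc}
[v,[v,\fg_1]]=[v,\fg_2]\qquad\text{for all }v\in\fg_1.
\end{equation}

\begin{lemma}\label{lem:v}
Let $r=3$, assume~\eqref{eq:notc}, and let $0\neq\mu_0\in\fg_3^*$. There is a unit vector $v$ such that $\mu_0([v,\fg_2])=0$, and such that the form $S_0(c,c')=\mu_0([c,[v,c']])$ is symmetric and not zero.
\end{lemma}

\begin{proof}
Let $Z=\{v\in\fg_1:\mu_0([\fg_1,[\fg_1,v]])=0\}$. By the Jacobi identity, $\mu_0([Z,\fg_2])=0$ too. So $\dim Z^\perp\ge2$, and $v\mapsto\mu_0([v,[v,\cdot\,]])$ defines an even tangent vector field on the unit sphere of $Z^\perp$. If it had no zero, its normalization would be an even self-map of the sphere homotopic to the identity. This is impossible, since an even map has even degree.

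Let $v$ be a zero. Then $\mu_0([v,\fg_2])=0$ by~\eqref{eq:notc}, and the Jacobi identity shows that $S_0$ is symmetric. Finally, $S_0\neq0$ because $v\notin Z$.
\end{proof}

Let $U=v^\perp$. Since $S_0(\cdot,v)=0$, we can scale $\mu_0$ so that $S_0$ has a unit eigenvector $e\in U$ with eigenvalue $1$.

\begin{lemma}\label{lem:A}
In this situation suppose that $G$ has a closed formula. Then there is a finite-dimensional space $\cA$ of one-forms on $\IR\times U$, with coordinates $(t,\eta)$, that has the following properties.
\begin{itemize}
\item[(i)] $\cA$ has a basis consisting of the forms $d\eta_i$ and of forms of the types
$$\langle c,\eta\rangle dt,\quad t\langle c,\eta\rangle dt,\quad S(\eta,\eta)dt,\quad\tfrac12b(\eta,d\eta),\quad\tfrac13C(\eta)(\eta,d\eta).$$
Here $S$ is symmetric, $b$ is a constant two-form on $U$, and $C(\eta)$ is a closed two-form on $U$ that is linear in $\eta$.
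\item[(ii)] $\cA$ contains $\langle e,\eta\rangle dt$ and $S_0(\eta,\eta)dt$.
\item[(iii)] The map $\dot\eta\mapsto(\int_\eta\beta)_{\beta\in\cA}$, defined on paths with $\eta(0)=0$, is solvable.
\end{itemize}
\end{lemma}

\begin{proof}
Write $x=tv+\eta$. By the \emph{leading part} of a form we mean its part of lowest degree in $(\eta,d\eta)$. For $\alpha_\nu$ and $\alpha_\mu$ this degree is at least one. Choose bases of $\fg_2^*$ and $\fg_3^*$ adapted to the filtrations by this degree. The leading parts of the corresponding forms are radial and linearly independent, so they satisfy~\eqref{eq:closed}. Their span contains the leading part of every $\alpha_\nu$ and every $\alpha_\mu$.

Take $\Phi_0=\langle x(1),v\rangle$ and $\kappa=0$, so that $u^a=av$ and $Y_0=a$. Group the other components by degree, with $\eta(1)$ in $\Phi_1$. Then~\eqref{eq:order} holds. Up to powers of $a$, the components of $\Psi(a,\cdot)$ are the endpoint of a path in $U$ and the integrals of the leading parts along it. Apply Lemma~\ref{lem:reg} and Proposition~\ref{prop:blow}, and freeze $Y_0$ at a non-zero value. We find that $\Psi(1,\cdot)$ is solvable.

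For $c,c'\in U$ we have
\begin{align*}
d\alpha_\mu(v,c)&=t\,\mu([v,[v,c]])+\mu([\eta,[v,c]]),\\
d\alpha_\mu(c,c')&=t\,\mu([v,[c,c']])+\mu([\eta,[c,c']]).
\end{align*}
These four terms have degrees $1,2,2,3$. If the first vanishes, then so does the third by~\eqref{eq:notc}, and the second is symmetric in $\eta$ and $c$. Hence, up to an exact polynomial form, the leading part of $\alpha_\mu$ is of the second, third or fifth type in (i). That of $\alpha_\nu$ is of the first or fourth type. Adding exact forms changes $\Psi$ by a triangular polynomial automorphism. This proves (i) and (iii). For (ii), take the leading parts for $\nu=\mu_0\circ\ad_e$ and for $\mu=\mu_0$.
\end{proof}

\begin{proposition}\label{prop:three}
A Carnot group of step three has no closed formula.
\end{proposition}

\begin{proof}
Suppose that it has one. Then~\eqref{eq:notc} holds. Let $\Phi$ now denote the solvable map of Lemma~\ref{lem:A}. We blow it up once more.

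\smallskip
\emph{The family.} Take
$$\Phi_0=\Big(\int\langle e,\eta\rangle dt,\ \frac12\int S_0(\eta,\eta)dt\Big),\qquad a=(a_1,4\theta^2).$$
Let $\eta^a=\phi e$, where $\ddot\phi=-4\theta^2\phi-a_1$ and $\phi(0)=\phi(1)=0$. Thus
$$\phi(t)=\frac{a_1}{4\theta^2}\Big(\frac{\cos(\theta(2t-1))}{\cos\theta}-1\Big).$$
This path is analytic in $a$ near $0$. It is the critical point for the multiplier $(a,\kappa(a))$, where $\kappa(a)$ assigns $\dot\phi(1)e$ to the endpoint $\eta(1)$ and zero to the remaining components. Integration shows that $(Y^1,Y^2)=\Phi_0(u^a)$ satisfies
\begin{equation}\label{eq:K3}
Y^1=\frac{a_1(\tan\theta-\theta)}{4\theta^3},\qquad\frac{2Y^2}{(Y^1)^2}=\frac{\theta\,(3\theta+\theta\tan^2\theta-3\tan\theta)}{2(\tan\theta-\theta)^2}.
\end{equation}
So $a\mapsto\Phi_0(u^a)$ is regular at a generic point. For $a_1\theta\ne0$,
\begin{equation}\label{eq:indep}
\text{the functions }1,\ t,\ \phi,\ \dot\phi,\ \phi\dot\phi\ \text{ are linearly independent.}
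\end{equation}

\smallskip
\emph{The other components.} Let $\cA'\subset\cA$ consist of the forms whose integrals vanish on all $\eta^a$. Since $\phi(1-t)=\phi(t)$, the integral along $\eta^a$ of each form in Lemma~\ref{lem:A}(i) is a constant combination of $Y^1$ and $Y^2$. So $\cA'$ is a complement to the two forms in $\Phi_0$.

Put $U'=U\cap e^\perp$, and now measure the degree of a form in the variables of $U'$ and their differentials. Write $\cA'=\cA_1\oplus\cA_2\oplus\cA_3$. Here $\cA_3$ consists of the forms of degree $3$, the space $\cA_2\oplus\cA_3$ consists of the forms with no terms of degree less than $2$, and $\cA_1$ contains the $d\eta_i$. Let $\Phi_j$ consist of the integrals of a basis of $\cA_j$. Substituting $\eta=\eta^a+\ep X$, we obtain~\eqref{eq:order}. The map $\Psi$ consists of $X(1)$ and of integrals of forms that are homogeneous of degree $j$ in $(X,dX)$.

\smallskip
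\emph{Regularity.} It suffices to check~\eqref{eq:closed} for each $j$ separately. Write an element of $\cA$ as
$$\beta=\langle c,d\eta\rangle+\big(\langle c_0+tc_1,\eta\rangle+S(\eta,\eta)\big)dt+\tfrac12b(\eta,d\eta)+\tfrac13C(\eta)(\eta,d\eta).$$

Let $\beta\in\cA_1$. Its limit form is closed exactly when the Euler--Lagrange expression
$$c_0+tc_1+2\phi\,S(\cdot,e)+\dot\phi\,b(\cdot,e)+\phi\dot\phi\,C(e)(\cdot,e)$$
vanishes. By~\eqref{eq:indep}, each of the five terms then vanishes. This says that $\beta-\langle c,d\eta\rangle$ has no terms of degree less than $2$. As it lies in $\cA_1$, it is zero.

Let $\beta\in\cA_2$, and let $X'$ be the component of $X$ in $U'$. For $z,z'\in U'$, the differential of the limit form takes on $(z,z')$ and on $(z,\partial_t)$ the values
$$b(z,z')+\phi\,C(e)(z,z'),\qquad2S(X',z)+\dot\phi\,C(X')(z,e).$$
If both vanish, then all four terms vanish by~\eqref{eq:indep}. Then $\beta$ has no terms of degree $2$, so $\beta=0$.

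Finally, a form $\beta\in\cA_3$ is its own limit form, and it is radial. So it is closed only if it is zero.

\smallskip
By Lemma~\ref{lem:reg}, the limit map has a regular point, which we may take with $\theta>0$. By Proposition~\ref{prop:blow}, $\theta$ is Liouvillian over $\IC(Y)$. Freeze all variables except $Y^2$. Then the second equation in~\eqref{eq:K3} contradicts Lemma~\ref{lem:Kepler}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If a branch of the length were Liouvillian, then $G$ would have a closed formula by Proposition~\ref{prop:Carnot}. This is excluded by Propositions~\ref{prop:two} and~\ref{prop:three} in case (a), by Proposition~\ref{prop:Engel} in case (b), and by Proposition~\ref{prop:line} in case (c). If $M$ is complete, every non-empty open set contains a smaller one on which $d(m_0,\cdot)$ is a branch of the length.
\end{proof}

\section{Applications}

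\subsection{Classes of distributions}

A distribution has \emph{maximal growth} at $m_0$ if, for each $j$, the dimension of $\cH^j_{m_0}$ is the smaller of $n$ and the dimension of the free nilpotent Lie algebra of rank $k$ and step $j$. Such a point is regular.

\begin{corollary}\label{cor:classes}
Let $\cH\ne TM$, and let $m_0$ be a regular point. The conclusions of Theorem~\ref{th:main} hold for every analytic metric on $\cH$ if $k=2$, or if $n-k\le2$, or if $n\le5$, or if $\cH$ has maximal growth at $m_0$.
\end{corollary}

\begin{proof}
If $k=2$ and $r\ge3$, divide $\fg$ by the layers above the third and by a hyperplane of $\fg_3$. The quotient is the Engel algebra. If $n-k\le2$, then $r\le3$. If $n\le5$, one of these two cases occurs.

If the growth is maximal, $k\ge3$ and $r\ge4$, then $\fg$ is free up to degree three. For a basis $e_i$ of $\fg_1$, the element $[e_1,[e_2,e_3]]$ then does not lie in $[e_1,[e_1,\fg_1]]$. So (c) holds.
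\end{proof}

The case left open has $k\ge3$, $r\ge4$ and no Engel quotient, and it satisfies~\eqref{eq:notc}. There the higher layers add constraints to the limit problem of Lemma~\ref{lem:A}, and these need not vanish on the family $\eta^a$.

\subsection{Lie groups, Stiefel and Grassmann manifolds}

In this subsection $G$ is any connected Lie group and $\fg$ is its Lie algebra.

\begin{corollary}\label{cor:groups}
Let $\fp\ne\fg$ be a subspace with $\fp+[\fp,\fp]=\fg$, endowed with any inner product. The left-invariant sub-Riemannian distance from the identity is not Liouvillian over $\cM(G)$ on any non-empty open set. If the normal geodesics are given by~\eqref{eq:JMS}, then no local analytic inverse of $(P,Q)\mapsto e^{P+Q}e^{-Q}$ is Liouvillian over $\cM(G)$.
\end{corollary}

\begin{proof}
The structure is analytic, complete and of step two. Along a local inverse, $\|P\|$ is a branch of the length.
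\end{proof}

Let $V$ be $\IR^n$, $\IC^n$ or $\IH^n$, and let $1\le k<n$, with $k\ge2$ in the real case. The Stiefel manifold $\St^n_k(V)$ of orthonormal $k$-frames $X$ is a principal bundle over the Grassmann manifold $\Gr^n_k(V)$. Its horizontal distribution is given by $X^*\dot X=0$, see~\cite{AM}.

\begin{corollary}
For every analytic metric on this distribution, the sub-Riemannian distance from a point of $\St^n_k(V)$ is not Liouvillian on any non-empty open set.
\end{corollary}

\begin{proof}
The curvature of the connection takes the values $\dot X_1^*\dot X_2-\dot X_2^*\dot X_1$, and these span the skew-Hermitian $k\times k$ matrices. So the step is two. The manifold is compact and connected.
\end{proof}

By contrast, the canonical Riemannian distance on $\Gr^n_k(V)$ is the Euclidean norm of the vector of principal angles, which is elementary. So the hypothesis $\cH\ne TM$ in Theorem~\ref{th:main} cannot be dropped. The quasi-geodesics of~\cite{JMS,KL} also escape the obstruction. They come from the curves~\eqref{eq:JMS} with $Q=0$, and only the projection of their endpoint to the Stiefel manifold is prescribed. Corollary~\ref{cor:groups} shows that their endpoint formula has no Liouvillian extension to an open set of endpoints in the group.

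\end{document}
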